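# Barely Better Than Guessing: Optimal PAC Security of Data Transformed by a Random Ternary Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an owner who multiplies each $d$-dimensional sample by one secret random $\{0,\pm1\}$ matrix before sending it to a server. For a centered Gaussian prior of scale $\tau$, the main theorem of Xiao and Devadas gives $(\epsilon,\delta)$-PAC security for $O(d)$ exposed samples, with $\epsilon<\tau\sqrt d/2$ and $\delta<1/2$.

We remove the sample bound and determine the optimal $\epsilon$ and $\delta$ for the same transform and prior. At radius $\epsilon=\rho\tau\sqrt d$ with $0<\rho<1$, an unbounded adversary with any number of samples succeeds at most $\frac{1+\rho}{2\rho}+o(1)$ times as often as one who sees nothing. A polynomial-time attack on unquantized outputs attains this factor.

We also treat a known mean $\mu$, which breaks the symmetry of the prior. For $\|\mu\|=O(\tau\sqrt d)$, we prove that the worst-case sample threshold is $\Theta(\tau^2d^3/\|\mu\|^2)$. It is quadratic in $d$ even when the mean is as large as the noise.

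**KEYWORDS:** PAC security; data transformation; reconstruction; random matrices

## 1 INTRODUCTION

Outsourced training requires a data owner to hand samples to a server that it may not trust. Encryption protects the samples at a high computational cost, and local noise protects them at a cost in accuracy. A cheaper option is to apply a secret transformation and train on the result, as in InstaHide [7] and Dauntless [17]. Such encodings cannot offer cryptographic security while remaining learnable [4, 20], so one asks how well the server can reconstruct a sample.

Xiao and Devadas [18] study this question for $T(x)=\sigma(xW)$, where $W$ is a random ternary matrix and $\sigma$ is a quantizer. Their main theorem compares the information needed to invert $T$ with the information in one transformed sample. This gives a budget of $O(d)$ samples, within which the adversary's success probability is bounded by a constant slightly above $1/2$.

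That accounting charges every sample as if it revealed something new about the key. But some of the key is never revealed: reordering and negating the rows of $W$ does not change the distribution of the transformed data. This ambiguity is familiar from source separation [5]. We show that it hides a sample as well as a uniformly random rotation would, up to a factor $1+o(1)$ in an exponentially small success probability. We also determine how many samples remove the protection when the prior has a known mean.

Our contributions are as follows.

1. In the setting of [18, Theorem 1], we prove security for every number of samples and find the exact asymptotic success probability of the best attack (Theorem 1).
2. We remove the sample bound for the Transformer and convolutional transforms of [18] (Theorem 2).
3. For a prior with a known mean, we prove a security bound and give an attack that matches it up to a constant factor in the number of samples (Theorem 3).

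Section 2 reviews the model. Sections 3 and 4 state the results and explain the arguments. Section 5 discusses related work, and Section 6 concludes. Complete proofs are in Appendices A–C.

**Notations:** Samples are row vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal upper tail is $\bar\Phi$. Asymptotic statements are for $d\to\infty$.

## 2 SUMMARY OF THE PAC SECURITY FRAMEWORK

### 2.1 PAC Security

Let $x_0,x_1,\dots,x_m$ be independent samples, and let $T$ be an independent random transform. The adversary knows their distributions and sees $Y=(T(x_0),\dots,T(x_m))$ in order. Its target is $x_0$. Define

$$S_m(\epsilon)=\sup_{Adv}\ \Pr\big(\|Adv(Y)-x_0\|<\epsilon\big),$$

where $Adv$ ranges over all measurable, possibly randomized, estimators. Following [17, 18], the transform is *$(\epsilon,\delta)$-PAC secure* with $m$ exposed samples if no estimator succeeds with probability at least $1-\delta$. This holds whenever $S_m(\epsilon)<1-\delta$, and fails whenever $S_m(\epsilon)>1-\delta$.

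Our priors have covariance $\tau^2I_d$, so $\tau$ is a standard deviation, as in [18, Eq. (7)]. Throughout, we put

$$\epsilon=\rho\tau\sqrt d .$$

For a Gaussian prior, an adversary who ignores $Y$ and guesses the mean succeeds with probability

$$P_d(\rho)=\Pr(\chi^2_d<\rho^2d).$$

No transform can push $S_m(\epsilon)$ below this value. For fixed $0<\rho<1$, the standard chi-square estimates give

$$P_d(\rho)\le e^{-d\Lambda(\rho)},\qquad P_d(\rho)=e^{-d\Lambda(\rho)+o(d)},\qquad \Lambda(\rho)=\frac{\rho^2-1}{2}-\ln\rho>0 .$$

### 2.2 The Transform and the Earlier Guarantee

Fix $c>1$. The key $W$ is uniform on the matrices in $\{0,\pm1\}^{d\times d}$ with $\|W\|\le c\sqrt d$, and $T(x)=\sigma(xW)$. We allow any measurable $\sigma$. Our results hold whether singular keys are kept or discarded.

For the prior $\mathcal N(0,\tau^2I_d)$, Theorem 1 of [18] gives security with

$$\epsilon=\frac{\sqrt{\tau^2\beta d^2-t}}{2c\sqrt d},\qquad \delta\le\frac{1-e^{-t/(8c^2d\tau^2)}}{2},$$

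for parameters $0<\beta\le 1$ and $t>0$, subject to a sample bound of order $d$. In particular, $\rho<1/2$ and $\delta<1/2$. The example reported there has $\rho=0.2$, $\delta=0.49$ and $m=31.5d$, for $d>3000$.

## 3 PAC SECURITY WITHOUT A SAMPLE BOUND

### 3.1 Fully Connected Transform and Optimal Guarantees

The argument has two steps. First, applying a signed permutation to all samples and its inverse to the key leaves $Y$ unchanged. So the adversary does no better than one who is told the orbit of $x_0$ under signed permutations.

Second, we bound what the orbit is worth. There are $2^dd!$ signed permutations, which makes a union bound useless. Instead, we use moments of linear functions on the orbit. These are invariant polynomials in $x_0$, and the number of independent invariants of each degree is bounded independently of $d$. This yields a dimension-free bound, which a central limit argument sharpens to the exact constant.

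**THEOREM 1.** *Let the prior be $\mathcal N(0,\tau^2I_d)$ and let $T$ be as in Section 2.2.*

*(a) For every $d$, every $m\le\infty$ and every $0<\rho\le1$,*

$$P_d(\rho)\le S_m(\epsilon)\le e^{4/\rho^2}P_d(\rho).$$

*Moreover, $S_m(\epsilon)\le P_d(\rho)+O(d^{-1/2})$ for all $\rho>0$, with an absolute implied constant.*

*(b) For fixed $0<\rho<1$, uniformly in $m$, $\sigma$ and $c$,*

$$S_m(\epsilon)\le\Big(\frac{1+\rho}{2\rho}+o(1)\Big)P_d(\rho).\tag{1}$$

*(c) Suppose that $\sigma$ is the identity, that $W$ is invertible with probability $1-o(1)$, and that $m\ge Cd^2\ln d$ for a large enough absolute constant $C$. Then equality holds in (1), and it is attained by an attack using polynomially many arithmetic operations.*

The proof is in Appendix A. Part (a) gives security for every fixed $\rho<1$, with $\delta$ exponentially close to $1$. For fixed $\rho>1$, guessing zero succeeds with probability tending to $1$, so the radius cannot be improved.

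For $d\ge53$ we have $e^{16-d\Lambda(1/2)}<1/2$. Hence every pair $(\epsilon,\delta)$ allowed by [18, Theorem 1] is secure with no restriction on $m$.

**Remark 1:** The invertibility assumption in (c) holds if singular keys are discarded. It also holds for fixed $c>2\sqrt{2/3}$ (see Appendix C.2).

For a concrete example, take the CIFAR-10 dimension $d=3072$.

| Guarantee | Exposed samples | Radius $\epsilon$ | Success probability |
|---|---|---|---|
| Reported in [18] | $31.5d$ | $0.2\,\tau\sqrt d$ | $<0.51$ |
| Theorem 1(a) | unlimited | $0.2\,\tau\sqrt d$ | $<e^{-3369}$ |
| Theorem 1(a) | unlimited | $0.9\,\tau\sqrt d$ | $<10^{-11}$ |

### 3.2 Transforms for Transformers and CNNs

The Transformer transform of [18] splits a sample into $p$ disjoint patches. Each patch is multiplied by its own independent ternary matrix, uniform subject to a norm bound. The transform for convolutional neural networks (CNNs) does the same with windows that may overlap. In both cases we allow any measurable $\sigma$ afterwards. The sample budgets in [18] are of the order of the patch or window size.

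**THEOREM 2.** *The following hold for every $d$, every $m\le\infty$ and every $0<\rho<1$.*

*(a) For $p$ disjoint patches and the prior $\mathcal N(0,\tau^2I_d)$,*

$$S_m(\epsilon)\le e^{4p/\rho^2}P_d(\rho).$$

*(b) For arbitrary windows, and any prior with independent symmetric coordinates of variance $\tau^2$ and fourth moment at most $\kappa\tau^4$,*

$$S_m(\epsilon)\le\exp\Big(-\frac{(1-\rho^2)^2}{8\kappa}\,d\Big).$$

The proof is in Appendix B. Part (a) has the optimal exponent $\Lambda(\rho)$ whenever $p=o(d)$. Part (b) applies even to windows of constant size.

## 4 PRIORS WITH A KNOWN MEAN

Theorem 1 uses an exact symmetry of the prior. An adversary who knows the average image can use it to tell coordinates apart, so we next consider a known mean $\mu$. We also allow public labels $\ell_i\in[-1,1]$, with $x_i\sim\mathcal N(\ell_i\mu,\tau^2I_d)$. Taking all $\ell_i=1$ gives a common mean. Taking $\ell_i=\pm1$ gives a two-class learning task whose labels the server sees.

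For security, we group coordinates whose means are too close to distinguish with $m$ samples. Permutations within the groups are approximate symmetries, and the argument for Theorem 1 applies after a change of measure.

The attack first recovers the Gram matrix $W^\top W$ exactly. A lattice argument shows that this leaves only $e^{O(d)}$ keys up to signed row permutations. A suitable mean then eliminates every candidate that decodes badly.

**THEOREM 3.** *Let $T$ be as in Section 2.2 and let $0<\rho<1$.*

*(a) For every $\mu$, all labels $\ell_i\in[-1,1]$ and every finite $m$,*

$$S_m(\epsilon)\le P_d(\rho)^{1/(1+\eta)}\exp\Big(\frac{9+18\eta d}{\rho^2}\Big),\qquad \eta=\Big(\frac{(m+1)\|\mu\|^2}{\tau^2d^3}\Big)^{1/5}.$$

*(b) Fix $c>2\sqrt{2/3}$, let $\sigma$ be the identity and let all $\ell_i=1$. There is a constant $C=C(\rho)$ with the following property. For every sequence $r=r_d>0$, there are means with $\|\mu\|\le\tau r$ for which $S_m(\epsilon)=1-o(1)$ whenever*

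$$m\ge C\big(d^2+d^3/r^2\big).$$

The proof is in Appendix C. The bound in (a) is exponentially small once $\eta$ is below a constant depending on $\rho$. It has the optimal exponent when $\eta=o(1)$.

Now fix $\rho,\delta\in(0,1)$ and let $r=O(\sqrt d)$. In the setting of (b), the largest $m$ for which the transform is $(\epsilon,\delta)$-PAC secure for all $\|\mu\|\le\tau r$ is therefore

$$\Theta(d^3/r^2).$$

This is $\Theta(d^2)$ when the mean may be as large as the noise, and $\Theta(d^3)$ when its norm is of order $\tau$.

## 5 RELATED WORK

**PAC Guarantees for Encodings:** PAC security was introduced in [17], and the transforms studied here are from [18]. The later PAC Privacy framework [19] bounds inference through mutual information. Xiao, Suh and Devadas [20] apply it to matrix masking combined with noise, mixing and permutation. Our results require no added noise. Maeng et al. [11] and Hwang, Li and Maeng [8] bound reconstruction error when the adversary knows the encoder, which is a different source of protection from a secret key.

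**Symmetry of Random Transformations:** The invariance behind Lemma A.1 is classical in independent component analysis [5]. Liu, Giannella and Kargupta [10] show how asymmetry in the data can be used to attack secret rotations. The closest positive result we know is that of Segalini et al. [15]. They bound mean squared reconstruction error for Gaussian encodings under a uniformly random rotation, by averaging over indistinguishable data sets. We work with the finite symmetry group of a ternary key, obtain the sharp success probability, and allow the mean to break the symmetry.

**Proof Techniques:** High moments and dimension counts were used to study functions on orbits by Barvinok [3]. The maximal-determinant basis in Lemma A.2 is Auerbach's construction, also called a barycentric spanner [1]. The use of Hölder's inequality to transfer a reconstruction bound follows [2]. Describing overlattices by finite bilinear forms is classical [13], and related arithmetic has been used to count cospectral mates of graphs [14]. Our attack relies on the theorem of Nguyen and Wood [12] on random cokernels.

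## 6 CONCLUSION

Under the prior of [18], the ternary transform needs no sample budget, and the best attack gains only an explicit constant factor over guessing. With a known mean of norm $O(\tau\sqrt d)$, a budget is necessary in the worst case, and we have determined its order.

These guarantees concern Euclidean reconstruction. They do not hide norms or inner products, and they do not cover known plaintexts or arbitrary known covariances. The matching attacks use unquantized outputs, and the one in Theorem 3(b) takes exponential time. We leave open whether that threshold can be reached efficiently.

## A PROOF OF THEOREM 1

In all proofs we rescale so that $\tau=1$ and $\epsilon=\rho\sqrt d$. We write $P_d$ for $P_d(\rho)$.

### A.1 Three Lemmas for a General Group

Let $\Gamma$ be a finite group of $d\times d$ orthogonal matrices. Let $g$ be uniform on $\Gamma$ and independent of everything else.

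**LEMMA A.1.** *Let $T(x)=\sigma(xW)$ for a random matrix $W$ with $d$ rows. Let $x_i=\mu_i+z_i$, with $\mu_i$ deterministic and $W,z_0,z_1,\dots$ independent. Suppose that every $\gamma\in\Gamma$ satisfies $\mu_i\gamma=\mu_i$, and that $z_i\gamma$ and $\gamma W$ have the same laws as $z_i$ and $W$. Then, for every $m\le\infty$,*

$$S_m(\epsilon)\le S_\Gamma:=\mathbb E_{z_0}\sup_{v\in\mathbb R^d}\Pr_g\big(\|z_0g-v\|<\epsilon\big).$$

*Proof.* Replace every $x_i$ by $x_ig$, and replace $W$ by $g^{-1}W$. The joint law is unchanged, and so is the value of $Y$. The success probability of $Adv$ therefore equals $\Pr(\|z_0g-(Adv(Y)-\mu_0)\|<\epsilon)$. Condition on everything except $g$. ∎

Let $D_k$ be the dimension of the space of $\Gamma$-invariant homogeneous polynomials of degree $2k$. Put

$$M(t)=\sum_{k\ge0}D_kt^k,$$

which records the even coefficients of the Molien series of $\Gamma$. For $\omega$ uniform on the unit sphere, put

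$$R(s)=\mathbb E_\omega\sup_{\|v\|=1}\Pr_g\big(\langle\omega g,v\rangle>\sqrt s\big).$$

**LEMMA A.2.** *For $0<s,t<1$, we have $R(s)\le M(t)(1-st)^{d/2}$.*

*Proof.* Fix $k$. For a unit vector $v$, the polynomial $F_v(x)=\mathbb E_g\langle xg,v\rangle^{2k}$ is nonnegative, invariant and homogeneous of degree $2k$. These polynomials form a compact set whose span has some dimension $n\le D_k$.

Choose $F_{v_1},\dots,F_{v_n}$ to maximize the absolute determinant with respect to a fixed basis of the span. By Cramer's rule, every $F_v$ is a linear combination of them with coefficients in $[-1,1]$. Nonnegativity then gives $\sup_vF_v\le\sum_jF_{v_j}$ pointwise.

Write $(a)_k=a(a+1)\cdots(a+k-1)$. By rotation invariance,

$$\mathbb E F_{v_j}(\omega)=\mathbb E\,\omega_1^{2k}=\frac{(1/2)_k}{(d/2)_k}\le\frac{k!}{(d/2)_k}.$$

Markov's inequality gives $R(s)\le s^{-k}\,\mathbb E\sup_vF_v(\omega)$, and hence

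$$R(s)\,\frac{(d/2)_k}{k!}\,s^k\le D_k .$$

Multiply by $t^k$ and sum over $k\ge0$. By the binomial series, the left side sums to $R(s)(1-st)^{-d/2}$. ∎

Now let $z_0\sim\mathcal N(0,I_d)$, and let $f$ be the density of $\|z_0\|^2-\epsilon^2$. Then

$$f(u)=f(0)\,(1+u/\epsilon^2)^{d/2-1}e^{-u/2},\qquad u>-\epsilon^2.\tag{2}$$

For $u>0$, write $s_u=u/(\epsilon^2+u)$.

**LEMMA A.3.** *We have*

$$S_\Gamma\le P_d+\int_0^\infty f(u)R(s_u)\,du.\tag{3}$$

*If $0<t<1$ and $1-t\le\rho^2/2$, then*

$$f(u)R(s_u)\le f(0)M(t)e^{-u/4}\qquad(u>0).\tag{4}$$

*In particular, for $0<\rho\le1$,*

$$S_\Gamma\le\Big(1+\frac{2}{\rho^2}\,M\big(1-\rho^2/2\big)\Big)P_d.\tag{5}$$

*Proof.* The event $\|z_0\|\le\epsilon$ contributes at most $P_d$. Suppose instead that $\|z_0\|^2=\epsilon^2+u$ with $u>0$. Then $\|z_0g-v\|<\epsilon$ implies $v\ne0$ and

$$2\langle z_0g,v\rangle>u+\|v\|^2\ge2\sqrt u\,\|v\|.$$

So $\omega=z_0/\|z_0\|$ satisfies $\langle\omega g,v/\|v\|\rangle>\sqrt{s_u}$. Since $\omega$ is uniform and independent of $\|z_0\|$, this proves (3).

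Next,

$$1-s_ut=\frac{1+(1-t)u/\epsilon^2}{1+u/\epsilon^2}.$$

Lemma A.2 and (2) therefore give

$$\frac{f(u)R(s_u)}{f(0)}\le M(t)\Big(1+\frac{(1-t)u}{\epsilon^2}\Big)^{d/2}e^{-u/2}\le M(t)\exp\Big(\frac{(1-t)u}{2\rho^2}-\frac u2\Big).$$

This proves (4). Finally, (2) gives

$$P_d\ge f(0)\int_{-\epsilon^2}^0(1+u/\epsilon^2)^{d/2-1}du=2\rho^2f(0).$$

Combining this with (3) and (4) proves (5). ∎

### A.2 Proof of Part (a)

Let $\Pi(t)=\prod_{j\ge1}(1-t^j)^{-1}$ be the generating function of integer partitions. Since $1-t^l\ge lt^{l-1}(1-t)$,

$$\ln\Pi(t)=\sum_{l\ge1}\frac{t^l}{l(1-t^l)}\le\frac{\pi^2}{6}\cdot\frac{t}{1-t}.\tag{6}$$

For later use, split the coordinates into $p$ blocks, and let $\Gamma$ consist of all signed permutations within blocks. An invariant polynomial is even in each variable and symmetric within each block. So $D_k$ is at most the number of $p$-tuples of partitions of total size $k$, and $M(t)\le\Pi(t)^p$. For $\rho\le1$, (6) gives

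$$M(1-\rho^2/2)\le\exp\Big(\frac{p\pi^2}{6}\Big(\frac2{\rho^2}-1\Big)\Big)\le\frac15e^{3.3p/\rho^2}.$$

By (5),

$$S_\Gamma\le(1+0.4/\rho^2)\,e^{3.3p/\rho^2}P_d\le e^{4p/\rho^2}P_d.\tag{7}$$

For the rest of this appendix, take $p=1$. Signed row permutations preserve the ternary alphabet, the operator norm and invertibility. They therefore preserve the law of $W$, and Lemma A.1 applies. This gives the multiplicative upper bound in (a). Guessing zero gives the lower bound.

For the additive bound with $\rho\ge1/2$, take $t=7/8$ in (3) and (4). Then $S_m(\epsilon)\le P_d+4\Pi(7/8)f(0)$, and the maximum of the $\chi_d^2$ density is $O(d^{-1/2})$ for $d\ge2$. For $\rho<1/2$, monotonicity in $\epsilon$ gives $S_m(\epsilon)\le e^{16-d\Lambda(1/2)}$. ∎

### A.3 Proof of Part (b)

We first show that, for fixed $u>0$,

$$R(s_u)\longrightarrow\bar\Phi(\sqrt u/\rho).\tag{8}$$

For any vector $\theta$ and unit vector $v$, the odd moments of $\langle\theta g,v\rangle$ vanish. For $k\le d$, multinomial expansion gives

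$$\mathbb E_g\langle\theta g,v\rangle^{2k}=\sum_{\lambda}c_\lambda(v)\,U_\lambda(\theta).$$

Here $\lambda$ ranges over partitions of $k$, the coefficients $c_\lambda(v)$ are nonnegative, and $U_\lambda(\theta)$ is the average of $\prod_j\theta_{i_j}^{2\lambda_j}$ over tuples of distinct indices.

Put $\gamma_\lambda=\prod_j(2\lambda_j-1)!!$. Averaging the identity over a standard Gaussian $\theta$ shows that $\sum_\lambda c_\lambda(v)\gamma_\lambda=(2k-1)!!$. Hence, for every $\theta$,

$$\sup_{\|v\|=1}\left|\frac{\mathbb E_g\langle\theta g,v\rangle^{2k}}{(2k-1)!!}-1\right|\le\max_\lambda\left|\frac{U_\lambda(\theta)}{\gamma_\lambda}-1\right|.$$

Take $\theta=\sqrt d\,z_0/\|z_0\|$. The law of large numbers for U-statistics gives $U_\lambda(z_0)\to\gamma_\lambda$, and $\|z_0\|^2/d\to1$. So the right side tends to zero in probability.

The normal law is determined by its moments and has a continuous distribution function. Thus, for any tolerance, sufficiently close agreement with finitely many normal moments forces uniform agreement of the distribution functions within that tolerance. It follows that

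$$\sup_{\|v\|=1}\ \sup_{b\in\mathbb R}\ \big|\Pr_g(\langle\theta g,v\rangle>b)-\bar\Phi(b)\big|\to0$$

in probability. Since $ds_u\to u/\rho^2$, taking expectations proves (8).

Put $a=(\rho^{-2}-1)/2>0$. By (2), $f(u)/f(0)\to e^{au}$. For $u<0$ and $d\ge2$, this ratio is at most $e^{(a-\epsilon^{-2})u}$. Dominated convergence gives $P_d/f(0)\to1/a$.

For $u>0$, we use (4) with $M(t)\le\Pi(t)$ as a dominating bound independent of $d$. With $Z$ standard normal,

$$\begin{aligned}
\frac1{P_d}\int_0^\infty f(u)R(s_u)\,du&\longrightarrow a\int_0^\infty e^{au}\,\bar\Phi(\sqrt u/\rho)\,du\\
&=\mathbb E\big[(e^{a\rho^2Z^2}-1)\mathbf 1_{Z>0}\big]=\frac12\Big(\frac1\rho-1\Big).
\end{aligned}\tag{9}$$

The last equality uses $1-2a\rho^2=\rho^2$. Substituting into (3) proves (1). The quantity $S_\Gamma$ does not depend on $m$, $\sigma$ or $c$, so the bound is uniform in them. ∎

### A.4 Proof of Part (c)

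Let $y_i=x_iW$ and $G=W^\top W$, and use only $n=\lceil Cd^2\ln d\rceil$ exposed samples. Given $W$, every coordinate of $y_i$ is a centered Gaussian of variance at most $d$. By Bernstein's inequality, each entry of $n^{-1}\sum_{i=1}^ny_i^\top y_i$ differs from the corresponding entry of $G$ by at least $1/2$ with probability at most $2e^{-\Omega(n/d^2)}$. For large $C$, rounding therefore recovers the integer matrix $G$ with probability $1-o(1)$.

The event that $G$ is recovered and $W$ is invertible is independent of $x_0$. On this event, the adversary computes

$$u=y_0G^{-1}y_0^\top-\epsilon^2=\|x_0\|^2-\epsilon^2.$$

If $u<0$, it outputs zero and succeeds. If $u>0$, it outputs $(\sqrt u,0,\dots,0)$, and succeeds exactly when the first coordinate of $x_0$ exceeds $\sqrt u$. Its success probability is thus at least

$$(1-o(1))\Big(P_d+\int_0^\infty f(u)\Pr(\omega_1>\sqrt{s_u})\,du\Big).$$

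Since $\Pr(\omega_1>\sqrt{s_u})\to\bar\Phi(\sqrt u/\rho)$, Fatou's lemma and the calculation in (9) give the matching lower bound. ∎

## B PROOF OF THEOREM 2

For (a), the overall key is block diagonal. Its law is invariant under signed row permutations within patches, so Lemma A.1 and (7) apply.

For (b), write the transform as $\sigma(xW)$, where $W$ has one group of columns for each window. Negating row $j$ of $W$ negates one row of the key of every window containing coordinate $j$. This preserves the joint law of the keys. Hence Lemma A.1 applies with $\Gamma$ the group of diagonal sign matrices.

Write $z_0=(\zeta_1,\dots,\zeta_d)$. For $\lambda>0$, Markov's inequality gives

$$\Pr_g(\|z_0g-v\|<\epsilon)\le e^{\lambda\epsilon^2/2}\prod_{j=1}^de^{-\lambda(\zeta_j^2+v_j^2)/2}\cosh(\lambda\zeta_jv_j).$$

Put $w=\lambda\zeta_j^2$. If $w\le1$, the bound $\cosh b\le e^{b^2/2}$ shows that the $j$-th factor is at most $e^{-w/2}$. If $w>1$, the factor is at most $1$, because it is the average of $e^{-\lambda(\zeta_j\pm v_j)^2/2}$. In both cases it is at most $1-w/2+w^2/2$, whatever $v_j$ is.

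Take the supremum over $v$ and then the expectation over the independent $\zeta_j$. This gives

$$S_m(\epsilon)\le\exp\Big(\frac d2\big(-\lambda(1-\rho^2)+\kappa\lambda^2\big)\Big).$$

Choose $\lambda=(1-\rho^2)/(2\kappa)$. ∎

## C PROOF OF THEOREM 3

### C.1 Proof of Part (a)

The case $\mu=0$ follows from Theorem 1, so assume $\eta>0$. Put $n=m+1$ and $h=\eta\sqrt{8/n}$. Round each coordinate of $\mu$ to a nearest multiple of $h$, obtaining $\bar\mu$. Then $\|\mu-\bar\mu\|^2\le dh^2/4$ and $\|\bar\mu\|\le2\|\mu\|$.

Let $J$ be the number of distinct coordinate values of $\bar\mu$. The squares of $J$ distinct integers sum to at least $(J^3-J)/12\ge(J-1)^3/12$. Therefore

$$(J-1)^3\le\frac{48\|\mu\|^2}{h^2}=6\eta^3d^3,\qquad\text{so}\qquad J\le1+1.82\,\eta d.$$

Let $\Gamma$ be the group of coordinate permutations fixing $\bar\mu$. It is a product of $J$ symmetric groups. The dimension of its invariants of degree $k$ is at most the number of $J$-tuples of partitions of total size $k$. Hence $M(t)\le\Pi(\sqrt t)^J$.

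At $t=1-\rho^2/2$ we have $\sqrt t/(1-\sqrt t)\le4/\rho^2$, so (6) gives $M(t)\le e^{6.6J/\rho^2}$. By (5),

$$S_\Gamma\le e^{9J/\rho^2}P_d.$$

Fix an estimator, and let $\mathcal E$ be its success event. Lemma A.1 shows that $\Pr_{\bar\mu}(\mathcal E)\le S_\Gamma$ when the sample means are $\ell_i\bar\mu$.

Let $\mathcal L$ be the likelihood ratio of $(x_0,\dots,x_m)$ under $\mu$ relative to $\bar\mu$. The total squared shift in the means is at most $ndh^2/4=2\eta^2d$. The Gaussian moment generating function gives, for $q>1$,

$$(\mathbb E_{\bar\mu}\mathcal L^q)^{1/q}\le e^{(q-1)\eta^2d}.$$

Hölder's inequality with $q=1+1/\eta$ now yields

$$\Pr_\mu(\mathcal E)\le e^{\eta d}\Pr_{\bar\mu}(\mathcal E)^{1/(1+\eta)}\le e^{\eta d+9J/\rho^2}P_d^{1/(1+\eta)}.$$

The bound on $J$ gives $\eta d+9J/\rho^2\le(9+18\eta d)/\rho^2$. ∎

### C.2 Two Lemmas for the Attack

A matrix with independent uniform ternary entries is invertible with probability $1-o(1)$ [9]. Its norm divided by $\sqrt d$ tends to $2\sqrt{2/3}$ in probability [21]. For fixed $c>2\sqrt{2/3}$, its law is therefore within $o(1)$ of the key distribution in total variation. For the rest of the paper, we may assume that $W$ has independent entries.

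Our first lemma recovers $G=W^\top W$ without the logarithmic factor needed by entrywise rounding.

**LEMMA C.1.** *Let $\sigma$ be the identity and let the prior be $\mathcal N(\mu,I_d)$. There is an absolute constant $K$ such that $G$ can be recovered from $2Kd^2$ transformed samples with probability $1-o(1)$, uniformly in $\mu$.*

*Proof.* Write $L_s=\ln(ed/s)$. We claim that, with probability $1-o(1)$, the matrix $W$ is invertible, $\|W\|\le2\sqrt d$, and

$$\|W^{-\top}a\|^2\ge\frac{\|a\|^2}{64sL_s}\tag{10}$$

for every $s\ge1$ and every column vector $a$ with exactly $s$ nonzero entries.

Fix a set $Q$ of $s$ columns, and condition on the other columns. We may assume that they are linearly independent. Let $U$ be their $s$-dimensional orthogonal complement. For unit vectors $v\in U$ and $b\in\mathbb R^s$, Hoeffding's inequality gives

$$\Pr\big(\langle b,W_Q^\top v\rangle>4\sqrt{sL_s}\big)\le e^{-8sL_s}.$$

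Take $1/4$-nets of the two unit spheres, each of size at most $9^s$. The norm of $W_Q^\top$ on $U$ is at most twice the maximum over these nets. So this norm exceeds $8\sqrt{sL_s}$ with probability at most $81^se^{-8sL_s}$.

There are at most $e^{sL_s}$ choices of $Q$, and $sL_s\ge\ln(ed)$. The total failure probability is therefore at most $\sum_{s=1}^de^{-2sL_s}=o(1)$. If $a$ is supported on $Q$, then $v=W^{-\top}a$ lies in $U$ and $\|W_Q^\top v\|=\|a\|$. This proves the claim.

Fix a matrix $W$ with these properties, and put

$$\vartheta=\sum_{a\in\mathbb Z^d\setminus\{0\}}\exp\big(-768\,d\,\|W^{-\top}a\|^2\big).$$

Let $A_s=12d/(sL_s)$. Since $L_s^2\le2d/s$, we have $A_s\ge6L_s$. By (10), vectors with $s$ nonzero entries contribute at most

$$\binom ds\Big(\sum_{k\ne0}e^{-A_sk^2}\Big)^s\le e^{sL_s}(3e^{-A_s})^s\le e^{-sA_s/2}\le e^{-6d/\ln(ed)}.$$

Hence $\vartheta=o(1/d)$.

Pair the samples and divide each difference by $\sqrt2$. This gives $n=Kd^2$ independent observations from $\mathcal N(0,G)$. Estimate $G$ by maximum likelihood among the Gram matrices of invertible ternary matrices.

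For a competitor $G'\ne G$, put $E=G'-G$ and $F=W^{-\top}EW^{-1}$. Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $I+F$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $G'$ has likelihood at least that of $G$ is at most

$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{n/2}\le\exp\Big(-\frac n{36}\min\{\|F\|_F^2,1\}\Big).$$

Here we used

$$\ln\frac{1+\lambda}{2\sqrt\lambda}\ge\frac{(\sqrt\lambda-1)^2}{1+\lambda}\ge\frac{\min\{(\lambda-1)^2,1\}}{18}.$$

Competitors with $\|F\|_F\ge1$ contribute at most $3^{d^2}e^{-n/36}$ in total. For the others, let $E_j\in\mathbb Z^d$ be the columns of $E$. Since $\|W\|\le2\sqrt d$,

$$\|F\|_F^2\ge\frac1{4d}\sum_j\|W^{-\top}E_j\|^2.$$

Take $K=144\cdot768$. Summing over all nonzero integer matrices $E$ bounds the remaining contribution by $(1+\vartheta)^d-1$. Both contributions are $o(1)$. ∎

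**LEMMA C.2.** *There is an absolute constant $C_0$ such that, with probability $1-o(1)$, the integer $d\times d$ matrices $V$ with $V^\top V=W^\top W$ fall into at most $e^{C_0d}$ classes under signed row permutations.*

*Proof.* In this proof, lattices consist of column vectors. Assume that $W$ is invertible, and let $A=\mathbb Z^d/W\mathbb Z^d$.

*Structure of $A$.* We use [12, Theorem 2.5], which for our entry distribution states the following. Fix $k$ and a finite abelian group $A_0$ whose order has only prime factors below $k$. Consider the event that $A\cong A_0\times A_1$, where $A_1$ is cyclic and its order has no prime factor below $k$. The probability of this event tends to

$$\frac1{|\mathrm{Aut}A_0|}\prod_{q<k}(1-q^{-1})\prod_{q\ge k}\Big(1+\frac1{q^2-q}\Big)\prod_{j\ge2}\zeta(j)^{-1},$$

where $q$ ranges over primes and $\zeta$ is the Riemann zeta function.

By Hall's identity [6], the sum of $1/|\mathrm{Aut}|$ over finite abelian $q$-groups is $\prod_{j\ge1}(1-q^{-j})^{-1}$. So the limits above, summed over $A_0$, equal

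$$\prod_{q\ge k}\Big[\Big(1+\frac1{q^2-q}\Big)\prod_{j\ge2}(1-q^{-j})\Big].$$

This tends to $1$ as $k\to\infty$. Retaining finitely many groups $A_0$, we find that for each $\beta>0$ there is an $n_0$ such that, with probability at least $1-\beta-o(1)$,

$$A\cong A_0\times A_1,\qquad |A_0|\le n_0,\qquad A_1\text{ is cyclic},\qquad \gcd(|A_0|,|A_1|)=1.\tag{11}$$

Assume (11).

*From matrices to lattices.* If $V^\top V=W^\top W$, then $WV^{-1}$ is orthogonal. Thus $L=WV^{-1}\mathbb Z^d$ is a self-dual lattice containing $W\mathbb Z^d$. If $V$ and $V'$ give the same lattice, then $V'V^{-1}$ is an integer orthogonal matrix, hence a signed permutation. It suffices to count the lattices $L$.

The intersection $N=L\cap\mathbb Z^d$ corresponds to a subgroup of $A$. By (11), there are at most $2^{n_0}\Delta$ choices of $N$, where $\Delta$ is the number of divisors of $|\det W|$.

*Lattices with a given intersection.* Fix $N$ and one lattice $L_0$ with this intersection. Taking duals gives $L+\mathbb Z^d=N^*$ for every such $L$. The group $B=N^*/\mathbb Z^d$ is dual to $\mathbb Z^d/N$, which is a quotient of $A$. Hence $B=B_0\times B_1$ with the properties in (11).

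Each coset $b\in B$ contains a vector $s_L(b)\in L$, unique modulo $N$. Define

$$\phi_L(b,b')=\langle s_L(b),s_{L_0}(b')\rangle\bmod\mathbb Z.$$

This is a well-defined biadditive form on $B$.

The form determines $L$. Indeed, suppose $\phi_L=\phi_{L'}$. Then the integer vector $s_L(b)-s_{L'}(b)$ has integer inner product with every $s_{L_0}(b')$ and with $\mathbb Z^d$, hence with all of $N^*$. It therefore lies in $N$. As this holds for every $b$, we get $L=L'$.

The vectors $s_L(b)$, $s_{L_0}(b)$ and their difference all have integer squared length. So $2\phi_L(b,b)=0$, which leaves at most two choices for the form on the cyclic group $B_1$. There are at most $n_0^{n_0^2}$ choices on $B_0$. The cross terms vanish because the orders are coprime.

The number of classes is thus at most $2^{n_0+1}n_0^{n_0^2}\Delta$. Hadamard's inequality gives $|\det W|\le d^{d/2}$. Every positive integer up to $x$ has $\exp(O(\ln x/\ln\ln x))$ divisors [16], so $\Delta=e^{O(d)}$ with an absolute constant. For each fixed $n_0$, the prefactor is at most $e^d$ for large $d$. Since $\beta$ was arbitrary, the lemma follows. ∎

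### C.3 Proof of Part (b)

By monotonicity, we may take $m=\lceil C(d^2+d^3/r^2)\rceil$. We require $C\ge2K$ and choose it below.

**The mean.** We first choose $\mu$ at random and reveal it to the adversary. Put

$$\mu=h(\nu+\xi),\qquad h=\frac{r}{3d^{3/2}},\qquad \nu=(1,2,\dots,d),$$

where $\xi\sim\mathcal N(0,I_d)$ is independent of the key and of the noise vectors $z_i=x_i-\mu$. With probability $1-o(1)$ we have $\|\xi\|\le2\sqrt d$, and then $\|\mu\|\le r$.

**The attack.** Recover $G$ by Lemma C.1. Let $\bar y=(\mu+\bar z)W$ be the average of the $m$ exposed outputs. Choose the first ternary matrix $V$, in a fixed order, such that

$$V^\top V=G,\qquad \|\bar yV^{-1}-\mu\|\le2\sqrt{d/m}.$$

Output $T(x_0)V^{-1}$.

With probability $1-o(1)$, the Gram matrix is recovered correctly and $\|\bar z\|\le2\sqrt{d/m}$. Then $W$ passes the test, so some $V$ is found. The output is $x_0O$, where $O=WV^{-1}$ is orthogonal. By the triangle inequality,

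$$\|\mu(O-I)\|\le4\sqrt{d/m}.\tag{12}$$

Dividing by $h$ gives

$$\|(\nu+\xi)(O-I)\|\le\alpha\sqrt d,\qquad \alpha=12/\sqrt C\le1.\tag{13}$$

When $\|\xi\|\le2\sqrt d$, it follows that $\|\nu(O-I)\|\le5\sqrt d$.

**There are few candidates.** Let $\mathcal O$ be the set of matrices $O=WV^{-1}$ with $V$ integral, $V^\top V=G$ and $\|\nu(O-I)\|\le5\sqrt d$. This set depends only on $W$.

If $O$ and $Og$ both belong to $\mathcal O$ for a signed permutation $g$, then

$$\|\nu g-\nu\|\le\|(\nu-\nu O)g\|+\|\nu Og-\nu\|\le10\sqrt d.$$

The map $g\mapsto\nu g-\nu$ is an injection into $\mathbb Z^d$. The number of integer vectors of norm at most $10\sqrt d$ is at most $e^{100d}(\sum_{k\in\mathbb Z}e^{-k^2})^d\le e^{101d}$. So each class in Lemma C.2 contributes at most $e^{101d}$ matrices. With probability $1-o(1)$,

$$|\mathcal O|\le e^{C_1d},\qquad C_1=C_0+101.$$

**Bad candidates fail the test.** Put $\beta=\rho^2/4$. Condition on $W$, and fix $O\in\mathcal O$ with $\|O-I\|_F^2\ge\beta d$. The singular values $s_i$ of $O-I$ are at most $2$, so at least $\beta d/8$ of them satisfy $s_i^2\ge\beta/2$. By Markov's inequality and Gaussian integration, the probability over $\xi$ that (13) holds is at most

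$$e^{d/2}\,\mathbb E_\xi\exp\Big(-\frac{\|(\nu+\xi)(O-I)\|^2}{2\alpha^2}\Big)\le e^{d/2}\prod_i\Big(1+\frac{s_i^2}{\alpha^2}\Big)^{-1/2}\le e^{d/2}\Big(1+\frac{\beta}{2\alpha^2}\Big)^{-\beta d/16}.$$

Choose $C=C(\rho)$ so large that this is at most $e^{-(C_1+1)d}$. A union bound over $\mathcal O$ shows that, with probability $1-o(1)$, the matrix selected by the attack satisfies $\|O-I\|_F<\rho\sqrt d/2$.

**The reconstruction error.** The selected matrix $O$ is independent of $z_0$. Given $O$ as above, the function $z_0\mapsto\|z_0(O-I)\|$ is $2$-Lipschitz and has mean at most $\rho\sqrt d/2$. By Gaussian concentration, it is at most $3\rho\sqrt d/4$ with probability $1-o(1)$. Together with (12), this gives, for large $d$,

$$\|x_0O-x_0\|\le\tfrac34\rho\sqrt d+4\sqrt{d/m}<\epsilon.$$

Thus, with probability $1-o(1)$, the attack succeeds and $\|\xi\|\le2\sqrt d$. By averaging, there is a fixed $\xi$ with $\|\xi\|\le2\sqrt d$ for which the attack succeeds with probability $1-o(1)$. The corresponding mean satisfies $\|\mu\|\le r$, as required. ∎
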